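\documentclass[12pt]{article}

\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{An Extremal Proof of the Vladu--Rantzer Theorem on Cone-preserving Riccati Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
    In this paper, we give a short proof of a theorem of Vladu and Rantzer: a nonsymmetric algebraic Riccati equation with a cross-positive coefficient matrix has a stabilizing cone-preserving solution exactly when that matrix is stable. The proof uses no iteration. The solution is found by maximizing a linear function over a compact set, and a single change of variables gives the stability of both closed-loop matrices as well as the converse implication. The same argument shows that the solution is the least cone-preserving one, a question which Vladu and Rantzer left for future work.
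\end{abstract}

\section{Introduction}
\noindent The nonsymmetric algebraic Riccati equation
\begin{equation} \label{eq:ric}
    R(X) := XBX + DX + XA + C = 0,
\end{equation}
with $A, B, C, D \in \mathbb{R}^{n \times n}$, arises in transport theory and in the study of Markov chains, see e.g., \cite{freiling}\cite{guo2001}. Its solvability is governed by the coefficient matrix
\begin{equation} \label{eq:L}
    L = \begin{pmatrix} A & B \\ C & D \end{pmatrix}.
\end{equation}
Guo \cite[Theorem 3.1]{guo2001} showed that there is a stabilizing, entrywise nonnegative solution when $-L$ is a nonsingular M-matrix. Vladu and Rantzer \cite[Theorem 1]{vr} replaced the nonnegative orthant by an arbitrary proper cone and proved the converse.

Their proof, the only one for general cones that we know of, follows the fixed-point iteration of Guo. One induction shows that the iterates increase, a second bounds them in one direction, and a convergence theorem for matrix sequences produces a solution $X$. To show that $D + XB$ is stable, the construction is applied again to the transposed equation on the dual cone, and the two sequences are identified. The converse is a separate computation of $L^{-1}$ in block form.

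The aim of this paper is to prove the same theorem (Theorem \ref{thrm:main}) without these steps. We choose a vector $(u,v)$ which certifies the stability of $L$ and consider the cone-preserving matrices $X$ with $R(X) \succeq 0$ and $Xu \preceq v$. The main observation is that every such $X$ is already stabilizing, whether or not it solves (\ref{eq:ric}): the vector $u$ certifies $A + BX$, and the slack $v - Xu$ certifies $D + XB$. Consequently $X$ can be increased unless $R(X) = 0$, so a maximal $X$ is the desired solution. The identity behind this observation, read backwards, is the converse.

Several ingredients come from earlier work. The bound $Xu \preceq v$ and its use for $A + BX$ go back to Guo \cite{guo2001}\cite{guo2013} and also appear in \cite{vr}. Our identity is a vector form of the classical block triangularization associated with (\ref{eq:ric}). For an exact solution and a null vector of $L$, its second half is in \cite[Eq.~(23)]{guo2013}, and positive certificate vectors are also used in accurate numerical methods \cite{xueli}. We increase $X$ in the Newton direction, whose sign properties on the orthant are well known \cite{guolaub}\cite{guohigham}\cite{poloni}, although those analyses start from a nonnegative solution or supersolution. Finally, taking an extremal subsolution is an old device, familiar from Perron's method for the Dirichlet problem and from symmetric Riccati inequalities \cite{willems}. What we add is the use of the slack $v - Xu$ before any solution is known, which lets these ideas combine into one short argument.

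The paper is organized as follows. Section 2 collects standard facts on cones, Section 3 contains the results and their proofs, and Section 4 concludes.

\section{Preliminaries}
This section fixes the notation and recalls the linear theory that we need.

\subsection{Definitions and Notation}
We write $(x,y)$ for the column vector obtained by stacking $x$ on $y$, and $\lVert \cdot \rVert$ for the spectral norm. A square matrix $M$ is stable if its spectrum lies in the open left half-plane, or equivalently if $e^{tM} \to 0$ as $t \to \infty$. For stable $F$ and $G$, we have the usual formula
\begin{equation} \label{eq:syl}
    H = \int_0^\infty e^{tG} Q e^{tF} \, \mathrm{d}t \quad \Longleftrightarrow \quad GH + HF = -Q.
\end{equation}
The two implications follow by integrating the derivatives of $e^{tG} Q e^{tF}$ and $e^{tG} H e^{tF}$, respectively, over $[0,\infty)$.

\subsection{Cone Theory}
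Let $K \subseteq \mathbb{R}^n$ be a proper cone, that is, a closed convex cone with nonempty interior and $K \cap -K = \{0\}$. We write $x \succeq y$ for $x - y \in K$ and $x \succ y$ for $x - y \in \operatorname{int} K$. Note that $x \succ 0$ and $y \succeq 0$ give $x + y \succ 0$.

The dual cone $K_* = \{z \mid z^T x \geq 0 \text{ for all } x \in K\}$ is proper, and $K_{**} = K$. A vector $x$ lies in $\operatorname{int} K$ exactly when $z^T x > 0$ for all nonzero $z \in K_*$, and the same holds with $K$ and $K_*$ interchanged, see \cite[Chap.~1]{berman}. Vectors in $\mathbb{R}^{2n}$ are ordered by the proper cone $K \times K$, which has dual $K_* \times K_*$ and interior $\operatorname{int} K \times \operatorname{int} K$.

For matrices, $X \succeq Y$ means $(X - Y)K \subseteq K$. The cone-preserving matrices $X \succeq 0$ form a closed convex cone which is also closed under products. In particular, a convergent integral of such matrices is cone-preserving. A matrix $M$ is cross-positive on $K$ if $z^T M x \geq 0$ whenever $x \in K$ and $z \in K_*$ are orthogonal.

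Beyond these basic facts, we quote only the following classical result.

\begin{lemma} \label{lem:exp} \cite[Theorem 3]{sv}
    If $M$ is cross-positive on a proper cone, then $e^{tM} \succeq 0$ for all $t \geq 0$.
\end{lemma}

The next estimate supplies compactness. The perturbation $u \pm \varepsilon x$ in its proof is also used in \cite[Theorem 2]{vr}.

\begin{lemma} \label{lem:norm}
    Let $u \succ 0$ and $w \in \operatorname{int} K_*$. There is a $c > 0$ such that $c \lVert X \rVert \leq w^T X u$ for all $X \succeq 0$.
\end{lemma}
\begin{proof}
    Suppose $X \succeq 0$ and $w^T X u = 0$, so that $Xu = 0$. For any $x \in \mathbb{R}^n$ and small $\varepsilon > 0$ we have $u \pm \varepsilon x \in K$, whence $\pm Xx \in K$ and $Xx = 0$. Thus $w^T X u$ is positive on the compact set $\{X \succeq 0 \mid \lVert X \rVert = 1\}$. Let $c$ be its minimum there.
\end{proof}

The last lemma is the standard stability test, see e.g., \cite{st}. We include a proof for completeness.

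\begin{lemma} \label{lem:stable}
    Let $M$ be cross-positive on a proper cone $K$.
    \begin{enumerate}
        \item[(i)] If $M$ is stable, then $-M^{-1} \succeq 0$.
        \item[(ii)] If $x \succeq 0$ and $Mx \prec 0$, then $x \succ 0$ and $M$ is stable.
    \end{enumerate}
\end{lemma}
\begin{proof}
    Part (i) follows from $-M^{-1} = \int_0^\infty e^{tM} \, \mathrm{d}t$ and Lemma \ref{lem:exp}. In (ii), every nonzero $z \in K_*$ has $z^T M x < 0$, so cross-positivity rules out $z^T x = 0$. Hence $x \succ 0$. Now take $w \in \operatorname{int} K_*$ and $\delta > 0$ with $Mx \preceq -\delta x$. By Lemma \ref{lem:exp}, the function $f(t) = w^T e^{tM} x \geq 0$ satisfies $f'(t) = w^T e^{tM} M x \leq -\delta f(t)$. Thus $f(t) \to 0$, and Lemma \ref{lem:norm} gives $e^{tM} \to 0$.
\end{proof}

\section{Results}
Throughout this section, $K \subseteq \mathbb{R}^n$ is a proper cone, $R$ and $L$ are given by (\ref{eq:ric}) and (\ref{eq:L}), and the closed-loop matrices are denoted by
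$$A_X = A + BX, \qquad D_X = D + XB.$$
The main theorem is that of Vladu and Rantzer \cite[Theorem 1]{vr}.

\begin{theorem} \label{thrm:main}
    If $L$ is cross-positive on $K \times K$, the following are equivalent:
    \begin{enumerate}
        \item[(i)] $L$ is stable.
        \item[(ii)] There is an $X \succeq 0$ with $R(X) = 0$ for which $A + BX$ and $D + XB$ are both stable and cross-positive on $K$.
    \end{enumerate}
\end{theorem}

The proof, given below, also yields the following supplement. Minimality is known on the orthant \cite{guo2001}\cite{guo2013}, and its extension to proper cones was raised in \cite[Section 4]{vr}.

\begin{theorem} \label{thrm:min}
    Let $L$ be stable and cross-positive on $K \times K$. Then the matrix $X$ in Theorem \ref{thrm:main} (ii) is unique, and $X \preceq Y$ for every $Y \succeq 0$ with $R(Y) \preceq 0$.
\end{theorem}

We prepare with two direct verifications. The first is essentially one half of \cite[Lemma 5]{vr}, and we use the same test vectors.

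\begin{lemma} \label{lem:blocks}
    If $L$ is cross-positive on $K \times K$, then $B, C \succeq 0$, and $A_X$ and $D_X$ are cross-positive on $K$ for every $X \succeq 0$.
\end{lemma}
\begin{proof}
    Let $x \in K$ and $z \in K_*$. Testing $L$ on the orthogonal pairs $(0,x), (z,0)$ and $(x,0), (0,z)$ gives $z^T B x \geq 0$ and $z^T C x \geq 0$. Since $K_{**} = K$, we get $B, C \succeq 0$. If moreover $z^T x = 0$, the pairs $(x,0), (z,0)$ and $(0,x), (0,z)$ give $z^T A x \geq 0$ and $z^T D x \geq 0$. Adding $z^T BX x \geq 0$ and $z^T XB x \geq 0$, respectively, finishes the proof.
\end{proof}

The second is the change of variables on which both directions rest.

\begin{lemma} \label{lem:key}
    Let $X \in \mathbb{R}^{n \times n}$ and $u, v, p, q \in \mathbb{R}^n$, and put $y = v - Xu$. Then $L(u,v) = -(p,q)$ if and only if
    \begin{equation} \label{eq:key}
        A_X u = -(p + By), \qquad D_X y = -\big(q + Xp + R(X)u\big).
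    \end{equation}
\end{lemma}
\begin{proof}
    Substituting $y = v - Xu$ and expanding gives
    $$A_X u + By = Au + Bv, \qquad D_X y + R(X)u = (Cu + Dv) + X(Au + Bv).$$
    So the first equation in (\ref{eq:key}) says that $Au + Bv = -p$, and given this, the second says that $Cu + Dv = -q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm:main}]
    Fix $p, q \succ 0$ and $w \in \operatorname{int} K_*$. By Lemma \ref{lem:blocks}, we have $B, C \succeq 0$, and $A_X$ and $D_X$ are cross-positive whenever $X \succeq 0$.

    (i) $\Rightarrow$ (ii). Put $(u,v) = -L^{-1}(p,q)$. The two parts of Lemma \ref{lem:stable}, applied to $L$ in turn, give $u, v \succ 0$. The set
    $$S = \{X \succeq 0 \mid R(X) \succeq 0, \; Xu \preceq v\}$$
    is closed, and it contains $0$ because $R(0) = C$. It is bounded by Lemma \ref{lem:norm}, since $w^T X u \leq w^T v$ on $S$. Let $X$ maximize $w^T X u$ over $S$.

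    As $X \in S$, we have $y = v - Xu \succeq 0$, and (\ref{eq:key}) gives
    $$A_X u \preceq -p \prec 0, \qquad D_X y \preceq -q \prec 0.$$
    By Lemma \ref{lem:stable} (ii), $A_X$ and $D_X$ are stable and $y \succ 0$.

    To see that $R(X) = 0$, let
    $$H = \int_0^\infty e^{tD_X} R(X) e^{tA_X} \, \mathrm{d}t.$$
    Then $H \succeq 0$ by Lemma \ref{lem:exp}, and $D_X H + H A_X = -R(X)$ by (\ref{eq:syl}). For $0 < \varepsilon \leq 1$, therefore,
    \begin{equation*}
    \begin{aligned}
        R(X + \varepsilon H) &= R(X) + \varepsilon (D_X H + H A_X) + \varepsilon^2 HBH \\
        &= (1 - \varepsilon) R(X) + \varepsilon^2 HBH \succeq 0.
    \end{aligned}
    \end{equation*}
    Since $y \succ 0$, we also have $v - (X + \varepsilon H)u = y - \varepsilon Hu \succeq 0$ for small $\varepsilon$, and then $X + \varepsilon H \in S$. Maximality forces $w^T H u \leq 0$, so $H = 0$ by Lemma \ref{lem:norm}. Hence $R(X) = -D_X H - H A_X = 0$.

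    (ii) $\Rightarrow$ (i). Define successively
    $$y = -D_X^{-1}(q + Xp), \qquad u = -A_X^{-1}(p + By), \qquad v = y + Xu.$$
    These vectors lie in $K$ by Lemma \ref{lem:stable} (i), and they satisfy (\ref{eq:key}) because $R(X) = 0$. Thus $L(u,v) = -(p,q) \prec 0$ by Lemma \ref{lem:key}, and $L$ is stable by Lemma \ref{lem:stable} (ii).
\end{proof}

\begin{remark}
    The constraint $Xu \preceq v$ is what selects the stabilizing solution. For example, let $K = [0,\infty)$, $A = D = -2$ and $B = C = p = q = 1$, so that $u = v = 1$. Then $R(X) = X^2 - 4X + 1$ is nonnegative for $X \leq 2 - \sqrt{3}$ and for $X \geq 2 + \sqrt{3}$. The constraint $X \leq 1$ removes the second branch and leaves $S = [0, 2 - \sqrt{3}]$.
\end{remark}

The supplement follows by adding one constraint to $S$.

\begin{proof}[Proof of Theorem \ref{thrm:min}]
    If $X$ and $X'$ both satisfy (ii), then
    $$D_X (X' - X) + (X' - X) A_{X'} = R(X') - R(X) = 0,$$
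    so $X' = X$ by (\ref{eq:syl}).

    Given $Y$, repeat the proof of (i) $\Rightarrow$ (ii) with $S$ replaced by the compact set $\{X \in S \mid X \preceq Y\}$, which contains $0$. The only additional point to check is that $X + \varepsilon H \preceq Y$. With $Z = Y - X \succeq 0$, we have $R(Y) = R(X) + D_X Z + Z A_X + ZBZ$, and hence
    $$D_X (Z - H) + (Z - H) A_X = R(Y) - ZBZ \preceq 0.$$
    By (\ref{eq:syl}) and Lemma \ref{lem:exp}, $Z - H \succeq 0$, so $X + \varepsilon H \preceq X + H \preceq Y$. The maximizer is therefore the unique matrix satisfying (ii), and it lies below $Y$.
\end{proof}

\section{Conclusions}
We have obtained the stabilizing cone-preserving solution of (\ref{eq:ric}) as the maximizer of a linear function over a compact set of subsolutions. The relations (\ref{eq:key}) account for all three stability assertions in the theorem of Vladu and Rantzer, so that no recursion, transposed equation or block inverse is needed, and minimality follows from the same argument. The proof depends on $p$ and $q$ being interior points of the cone. It would be interesting to know whether it can be adapted to singular coefficient matrices, which are treated on the orthant in \cite{guo2013}.

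\end{document}
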